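# Lifted Tangent Inequalities and Concave Envelopes for Bounded Quasiconcave Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a multilinear polynomial with nonnegative coefficients that is quasiconcave on $\mathbb R^n_+$. We study the convex hull of $H_f=\{(x,y): y\le f(x),\ \ell\le x\le u,\ L\le y\le U\}$, where $\ell\ge0$ and $n$ is arbitrary. This is the side of the graph of $f$ on which the lifted tangent inequalities of Belotti, Miller and Namazifar act.

When the bound $L$ is trivial, we describe the hull by an explicit formula. When $f$ is stable, as the product of $n$ variables is, we allow both bounds. The formula then holds on an explicit region, and elsewhere the upper boundary of the hull consists of segments between the levels $y=L$ and $y=U$.

Without stability, and for any bounds, lifting reduces to two convex programs and one greedy pass. Linear optimization over $H_f$ to accuracy $\varepsilon$ therefore takes time polynomial in the input size and $\log(1/\varepsilon)$. For products of disjoint copies of a fixed multilinear polynomial $g$ with nonnegative integer coefficients, this problem is polynomial if $g$ is log-concave and $\mathcal{NP}$-hard otherwise.

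*Keywords:* Global optimization, convex hulls, lifting, multilinear functions, log-concave polynomials

## 1 Motivation

Let $f$ be a multilinear polynomial with nonnegative coefficients, and let $B=[\ell,u]$ be a box with $0\le\ell_i<u_i$. Given bounds $L<U$ with $L\le f(u)$, define the nonconvex sets

$$M_f=\{(x,y)\in B\times[L,U]: y=f(x)\},\qquad H_f=\{(x,y)\in B\times[L,U]: y\le f(x)\}.$$

We write $K_t=\{x\in B: f(x)\ge t\}$, and we write $M_n$ for $M_f$ when $f=\prod_{i=1}^n x_i$. The lower bound is *trivial* if $L\le f(\ell)$. An absent upper bound is represented by any $U>f(u)$.

Belotti, Miller and Namazifar [5] describe $\mathrm{conv}(M_2)$ by taking tangents to the curves $x_1x_2=L$ and $x_1x_2=U$ and lifting them in $y$. The first step makes sense well beyond the product. The tangent inequalities

$$\nabla f(x)\cdot(x'-x)\ge0\quad\text{whenever } f(x')\ge f(x)\tag{1}$$

hold throughout $\mathbb R^n_+$ exactly when $f$ is *quasiconcave* there, that is, when its upper level sets are convex. Quasiconcavity will always refer to the whole orthant.

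Many multilinear functions are quasiconcave. Among them are the *stable* ones, which have no zero with all variables in the open upper half-plane. Examples are the product, the elementary symmetric polynomials, spanning tree polynomials, and the determinants $\det(\sum_i x_iq_iq_i^{\top})$ of experimental design [7]. The basis generating polynomial of a matroid need not be stable, but it is log-concave and hence quasiconcave [1,9].

We ask whether the second step is equally general: *whenever the tangent inequalities of $f$ are valid, can they be lifted efficiently, and what hull results?* The difficulty is that a lifted inequality must be checked at every vertex $v$ of $B$ with $L\le f(v)\le U$. Already for the product, these vertices form a two-sided knapsack set. We show that quasiconcavity alone overcomes this difficulty.

- For quasiconcave $f$ and trivial $L$, and for stable $f$ and any bounds, we describe $\mathrm{conv}(H_f)$ in the original variables (Theorem 2.4).
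- For quasiconcave $f$ and any bounds, a lifting coefficient is determined by at most $n+3$ points, and linear optimization over $H_f$ to a prescribed accuracy is polynomial (Theorems 3.1 and 3.2).
- Products of disjoint copies of any fixed multilinear polynomial with nonnegative integer coefficients that is not log-concave make this problem $\mathcal{NP}$-hard (Theorem 3.3).

For quasiconcave $f$, the set $\mathrm{conv}(M_f)$ is the intersection of $\mathrm{conv}(H_f)$ with a polytope (Proposition 4.1). We do not describe that polytope in general.

Previous descriptions with bounds on $y$ need two variables or other special structure. Anstreicher, Burer and Park [2] give conic descriptions of $\mathrm{conv}(M_2)$, and Nguyen, Richard and Tawarmalani [17] treat $x_1^{b_1}x_2^{b_2}$ with $b_i\ge1$. Belotti [4] finds upper envelopes of bounded monomials in any dimension, over a cone instead of a box. Kim, Tawarmalani and Richard [15] treat permutation-invariant sets. Santana and Dey [18] treat one quadratic constraint by a formulation of exponential size. Results on $M_n$ with one nontrivial bound are announced without proof in [5], and we do not use them.

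Without bounds on $y$, the concave envelope is the Lovász extension [6,16,19]. Our formula averages its two ends, a device reminiscent of the $k$-support norm [3,15]. Closest in form is the envelope of Carrasco and Muñoz [10] for an S-shaped function of a single linear form. Our greedy rule resembles the peeling method that approximates densest subgraphs [11], but here it is exact.

## 2 Linear envelopes for $H_f$

In this section and in Theorem 3.1, multilinearity is not needed. We assume only that $f$ is continuously differentiable on $\mathbb R^n_+$ and that

$$0\le\nabla f(x)\le\nabla f(x')\quad\text{whenever } 0\le x\le x'.\tag{M}$$

This covers all polynomials with nonnegative coefficients, and all monomials with real exponents $b_i\ge1$. It implies that $f$ is nondecreasing and convex in each variable, and that

$$\nabla f(x)\cdot(x'-x)\le f(x')-f(x)\le\nabla f(x')\cdot(x'-x)\quad\text{for } x\le x'.\tag{2}$$

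If $f$ is quasiconcave, then

$$\mathrm{conv}(H_f)=\{(x,y): x\in K_L,\ L\le y\le E(x)\},$$

where $E$ is the concave envelope of $\min\{f,U\}$ on $K_L$. Our aim is to compute $E$.

### 2.1 Unbounded $y$

We recall the classical construction [16,19]. Given $x\in B$, put $z_i=(x_i-\ell_i)/(u_i-\ell_i)$ and number the variables so that $z_1\ge\dots\ge z_n$. Let $v^k$ be the vertex of $B$ whose first $k$ coordinates, and no others, are at their upper bounds. For $\omega\in[0,1]$ let $v(\omega)=v^k$ with $k=|\{i:z_i>\omega\}|$. Then $x=\int_0^1v(\omega)\,d\omega$, and the concave envelope of $f$ on $B$ is $\int_0^1f(v(\omega))\,d\omega$.

Put $c_i=(f(v^i)-f(v^{i-1}))/(u_i-\ell_i)$. We will need the inequality

$$f(w)\le f(v^j)+\sum_{j<i\le k}c_i(w_i-\ell_i)\quad\text{for } v^j\le w\le v^k.\tag{3}$$

To see it, move from $v^j$ to $w$ one coordinate at a time, in increasing order of index. While coordinate $i$ moves, the others are at most those of $v^{i-1}$. By (M), the gain is at most $f(v^{i-1}+(w_i-\ell_i)e_i)-f(v^{i-1})$, which is at most $c_i(w_i-\ell_i)$ by convexity in $x_i$.

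### 2.2 Comparing two gradients

Our main tool is the inequality

$$\partial_if(x)\,\big(f(x')-f(x)\big)\le\partial_if(x')\ \nabla f(x)\cdot(x'-x),\qquad i=1,\dots,n.\tag{4}$$

**Lemma 2.1** *If $f$ satisfies (M) and is quasiconcave, then (4) holds for all $x,x'\ge0$ with $f(x')\le f(x)$.*

*Proof.* If $\partial_if(x')=0$, the left side is nonpositive and the right side is zero. Otherwise let $s=(f(x)-f(x'))/\partial_if(x')$. By (2), $f(x'+se_i)\ge f(x)$, so (1) gives $\nabla f(x)\cdot(x'-x)+s\,\partial_if(x)\ge0$. Multiply by $\partial_if(x')$. ∎

The point $x'+se_i$ may lie outside $B$. This is why we require quasiconcavity on the orthant.

We say that $f$ has the *quotient property* if (4) holds for all $x,x'\ge0$. The name comes from the next proof.

**Lemma 2.2** *Stable polynomials with nonnegative coefficients, and monomials with real exponents $b_i\ge1$, are quasiconcave and have the quotient property.*

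*Proof.* We claim that on the open orthant $f$ is log-concave and that, whenever $\partial_if\not\equiv0$, the function $\partial_if$ is log-concave and $f/\partial_if$ is concave. For monomials this is immediate.

If $f$ is stable with nonnegative coefficients, its homogenization $F$ is hyperbolic, and its hyperbolicity cone contains the open orthant [7, Theorem 4.5]. By [8, Theorem 3.1], $F/\partial_iF$ is concave on this cone, and $\partial_iF$ is hyperbolic with a cone at least as large. A hyperbolic polynomial that is positive on its cone is log-concave there [12]. This proves the claim.

Consequently $f$ is quasiconcave and $1/\partial_if$ is convex. For fixed $x>0$, the quotient $\varphi(x')=(f(x')-f(x))/\partial_if(x')$ is therefore concave. Since $\varphi(x)=0$ and $\nabla\varphi(x)=\nabla f(x)/\partial_if(x)$, the inequality $\varphi(x')\le\nabla\varphi(x)\cdot(x'-x)$ is (4). It extends to the closed orthant by continuity. If $\partial_if\equiv0$, then (4) is trivial. ∎

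### 2.3 Nontrivial bounds for $y$

The vertices $v(\omega)$ may violate the upper bound for small $\omega$ and the lower bound for large $\omega$. We replace each end of the chain by its average. For $x\in K_L$ define

$$\bar x(t)=\frac1t\int_0^tv(\omega)\,d\omega,\qquad \underline x(t)=\frac1{1-t}\int_t^1v(\omega)\,d\omega .$$

In coordinates,

$$\bar x_i(t)=\min\Big\{u_i,\ \ell_i+\frac{x_i-\ell_i}{t}\Big\},\qquad \underline x_i(t)=\max\Big\{\ell_i,\ u_i-\frac{u_i-x_i}{1-t}\Big\}.$$

Both are continuous and nonincreasing in $t$. We cut the chain at

$$p=\sup\{t\in(0,1]: f(\bar x(t))\ge U\},\qquad r=\sup\{t\in[0,1): f(\underline x(t))\ge L\},$$

where $p=0$ if the first set is empty. Each number is found by a monotone search in one variable.

We now construct an inequality that is tight at $x$. Suppose that $x$ is interior to $B$, that $f(x)<U$, and that $p\le r$. Define $j\le k$ by $v^j=v(r)$ and $v^k=v(p)$.

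*The lower end.* Since $\underline x(t)=\ell$ for $t\ge z_1$, we have $r=1$ exactly when $L\le f(\ell)$, and then $j=0$. If $r<1$, put $\underline x=\underline x(r)$. Then $f(\underline x)=L$, with $\underline x_i<u_i$ for $i\le j$ and $\underline x_i=\ell_i$ for $i>j$. By (2), $\nabla f(\underline x)\cdot(\underline x-\ell)\ge L-f(\ell)>0$, so $\partial_if(\underline x)>0$ for some $i\le j$. We can therefore define

$$\alpha=\frac{f(v^j)-L}{\nabla f(\underline x)\cdot(v^j-\underline x)}\ge1 .$$

*The upper end.* Since $\bar x(t)=u$ for $t\le z_n$, we have $p=0$ exactly when $U>f(u)$, and then $k=n$. If $p>0$, put $\bar x=\bar x(p)$. As $p<1$, we have $f(\bar x)=U$, and $\bar x_i=u_i$ for $i\le k$. For $t$ slightly above $p$ we have $v^k\le\bar x(t)$, so $f(v^k)<U$. By (2) we can define

$$\beta=\frac{U-f(v^k)}{\nabla f(\bar x)\cdot(\bar x-v^k)}\in(0,1].$$

Below, statements about $\underline x$ are omitted when $r=1$, and statements about $\bar x$ are omitted when $p=0$. Set

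$$h(w)=f(v^j)+a\cdot(w-v^j),\qquad a_i=\begin{cases}\alpha\,\partial_if(\underline x)&i\le j,\\ c_i& j<i\le k,\\ \beta\,\partial_if(\bar x)& i>k.\end{cases}\tag{5}$$

By construction, $h=f$ at each point of the chain $\underline x\le v^j\le\dots\le v^k\le\bar x$. Thus $h$ is tangent to the level $L$ in the first group of variables and to the level $U$ in the last group.

**Proposition 2.3** *Let $f$ satisfy (M) and be quasiconcave. Assume that $L$ is trivial or that $f$ has the quotient property. Then the function $h$ in (5) satisfies $y\le h(w)$ for all $(w,y)\in H_f$.*

*Proof.* We use (4) with base point $\bar x$ only as Lemma 2.1 permits. We use it with base point $\underline x$ only when $r<1$, in which case $f$ has the quotient property.

Applying (4) to the pairs $(\underline x,v^j)$ and $(\bar x,v^k)$ gives

$$\alpha\nabla f(\underline x)\le\nabla f(v^j)\le\nabla f(v^k)\le\beta\nabla f(\bar x).$$

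Also $\partial_if(v^j)\le c_i\le\partial_if(v^k)$ for $j<i\le k$. Hence $\alpha\nabla f(\underline x)\le a\le\beta\nabla f(\bar x)$. The first inequality can be strict only where $\underline x_i=\ell_i$, and the second only where $\bar x_i=u_i$. So for all $w\in B$,

$$h(w)\ge L+\alpha\nabla f(\underline x)\cdot(w-\underline x),\qquad h(w)\ge U+\beta\nabla f(\bar x)\cdot(w-\bar x).\tag{6}$$

By (1), $h\ge U$ on $K_U$, and $h\ge L$ on $K_L$ if $r<1$.

It remains to prove $h\ge f$ on $W=\{w\in B: L\le f(w)\le U\}$. Suppose that the maximum of $f-h$ on $W$ is positive. Among its maximizers choose $w$ with $\sum_{i\le j}w_i-\sum_{i>k}w_i$ largest.

If $r<1$ then $f(w)>L$, and if $p>0$ then $f(w)<U$. In the other cases the corresponding bound holds on all of $B$. Hence all points of $B$ near $w$ lie in $W$.

If $r<1$, let $\tau=\nabla f(\underline x)\cdot(w-\underline x)$. By (6) and (4),

$$f(w)-L>\alpha\tau,\qquad (f(w)-L)\,\nabla f(\underline x)\le\tau\,\nabla f(w).$$

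Since $\nabla f(\underline x)\ne0$, we get $\tau>0$, and then $\partial_if(w)\ge a_i$ for $i\le j$. By convexity in $w_i$, raising such a coordinate does not decrease $f-h$. The choice of $w$ forces $w_i=u_i$ for $i\le j$.

If $p>0$, let $\tau'=\nabla f(\bar x)\cdot(\bar x-w)$. By (6) and (4),

$$0<U-f(w)<\beta\tau',\qquad \tau'\,\nabla f(w)\le(U-f(w))\,\nabla f(\bar x).$$

Hence $\partial_if(w)\le a_i$ for $i>k$. Lowering such a coordinate does not decrease $f-h$, so $w_i=\ell_i$ for $i>k$.

Thus $v^j\le w\le v^k$, and (3) gives $f(w)\le h(w)$, a contradiction. ∎

These inequalities determine the envelope as long as the two averaged ends do not overlap. When they overlap, two points suffice.

**Theorem 2.4** *Let $f$ satisfy (M) and be quasiconcave. Assume that $L$ is trivial or that $f$ has the quotient property. Let $x\in K_L$.*

*(i) If $p\le r$, which is always so when $L$ is trivial, then*

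$$E(x)=pU+\int_p^rf(v(\omega))\,d\omega+(1-r)L.\tag{7}$$

*(ii) If $p>r$, then*

$$E(x)=L+(U-L)\max\{\lambda\in[0,1]: x\in\lambda K_U+(1-\lambda)K_L\}.\tag{8}$$

*Proof.* Restricting $f$ to the smallest face of $B$ that contains $x$ preserves the hypotheses, the numbers $p$ and $r$, and both sides of (7) and (8). The case of a vertex is immediate, so we assume that $x$ is interior to $B$.

(i) If $f(x)\ge U$, then $p=r=1$ and $E(x)=U$. Otherwise

$$x=p\bar x+\int_p^rv(\omega)\,d\omega+(1-r)\underline x$$

is a convex combination of points of $W$ at which $h=f$. So the right side of (7) equals $h(x)$ and is at most $E(x)$. Proposition 2.3 gives $E(x)\le h(x)$.

(ii) Here $f(\ell)<L$ and $K_U\ne\emptyset$. Let $T$ be the convex hull of $(K_L\times\{L\})\cup(K_U\times\{U\})$. Since $T\subseteq\mathrm{conv}(H_f)$, it suffices to show that $X=(x,E(x))$ lies in $T$.

We first check that $p$ and $r$ are continuous functions of $x$ on $K_L\cap\operatorname{int}B$. If $x=t\xi+(1-t)\eta$ with $\xi,\eta\in B$ and $t>0$, then $\xi\le\bar x(t)$. Hence $p=\max\{t: x\in tK_U+(1-t)B\}$, which is concave on $B$ and so continuous in its interior. Next, the function $t\mapsto f(\underline x(t))$ is nonincreasing. Wherever it equals $L$, some coordinate with $\underline x_i(t)>\ell_i$ has $\partial_if>0$ by (2), and that coordinate is strictly decreasing. Thus $r$ is the unique root of $f(\underline x(t))=L$ in $[0,\max_iz_i]$, and it depends continuously on $x$.

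Write $X=\sum_m\lambda_mX_m$, where $\lambda_m>0$, $\sum_m\lambda_m=1$ and the $X_m$ are extreme points of $\mathrm{conv}(H_f)$. Consider one $X_m=(v,y)$ outside $T$. Then $L<y<U$, so extremality gives $y=f(v)$. Moreover $v$ is a vertex of $B$: if $\ell_i<v_i<u_i$, both points $(v\pm\delta e_i,\ y\pm\delta\,\partial_if(v))$ lie in $H_f$ for small $\delta$.

Follow the segment $x_s=(1-s)x+sv$ for $0\le s<1$. As $s\to1$, both $\bar x_s(1/2)$ and $\underline x_s(1/2)$ tend to $v$, so eventually $p\le1/2\le r$. By continuity, $p=r$ at some $s=s_m>0$. By part (i), $(x_s,E(x_s))\in T$ for this $s$.

The decomposition of $X$ gives equality in Jensen's inequality for the concave function $E$. Hence $E(v)=y$ and $E$ is affine on the segment. It follows that $X'_m=(1-s_m)X+s_mX_m$ lies in $T$.

For $X_m\in T$, put $s_m=1$ and $X'_m=X_m$. Then $\sum_m(\lambda_m/s_m)(X'_m-X)=0$, so $X\in T$. ∎

For trivial $L$, quasiconcavity is also necessary. If $f(x)<U$, then $p<1$ and $f(v(\omega))\le f(\bar x(\omega))<U$ for $\omega>p$. So the right side of (7) reaches $U$ exactly on $K_U$. If it is concave for every box and every $U$, then every $K_U$ is convex.

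For nontrivial $L$, quasiconcavity does not suffice for (7).

**Example 2.5** The cubic

$$14w_1^3+6w_1^2w_2+24w_1^2w_3+12w_1w_2w_3+6w_1w_3^2+3w_2w_3^2$$

is Lorentzian, as observed by Huh [14]. Polarization preserves the Lorentzian property, and Lorentzian polynomials are log-concave on the orthant [9]. Hence

$$f=14S_3+(8+2x_4)S_2+(2+4x_4)S_1+3x_4$$

is log-concave, where $S_m$ is the $m$th elementary symmetric polynomial in $x_1,x_2,x_3$.

Take $B=[0,1]^4$, $U>65$ and $L=f(0.01,0.01,0.01,0)=0.062414$. Let $x$ be the midpoint of $(0,0,0,L/3)$ and $(1,1,1,0)$, at which $f$ takes the values $L$ and $44$. Then $E(x)\ge22+L/2>22.031$. But $p=0$ and $r=49/99$, so the right side of (7) is $44r+\tfrac72L+(1-r)L<22.028$.

## 3 Results for lifting and optimization

Although the formula can fail, lifting remains easy for every quasiconcave $f$.

### 3.1 Quasiconcave $f$

In this subsection we lower $U$ to $f(u)$ if it is larger, allowing $U=L$. This does not change $H_f$. We consider the problem

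$$\min\{a\cdot x-by:\ (x,y)\in H_f\}.\tag{9}$$

A variable with $a_i\le0$ can be fixed at $u_i$, so we assume $a>0$.

Let $x^L$ and $x^U$ minimize $a\cdot x$ over the convex sets $K_L$ and $K_U$. Let $w^0$ be the vertex obtained from $x^U$ by lowering to $\ell_i$ every coordinate that is below $u_i$. Given a vertex $w^m\ne\ell$, choose an index that minimizes

$$\partial_if(w^m)/a_i\quad\text{among those with } w^m_i=u_i,$$

and lower that coordinate to $\ell_i$ to obtain $w^{m+1}$. We call this *peeling*. None of these points depends on $b$.

**Theorem 3.1** *Let $f$ satisfy (M) and be quasiconcave, and let $a>0$. For every $b\in\mathbb R$, problem (9) has an optimal solution among $(x^L,L)$, $(x^U,U)$ and the points $(w^m,f(w^m))$ with $L<f(w^m)<U$.*

*Proof.* Suppose that neither of the first two points is optimal. Then every optimal solution has $L<y<U$, so $b>0$ and $y=f(x)$. Choose an optimal $(v,f(v))$ with $\sum_iv_i$ smallest.

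If $v_i>\ell_i$, then $b\,\partial_if(v)>a_i$. Otherwise, by convexity in $x_i$, lowering $v_i$ slightly would preserve optimality. It follows that $v_i=u_i$, since otherwise raising $v_i$ would improve the objective. Thus $v$ is a vertex, and

$$b\,\partial_if(v)>a_i\quad\text{whenever } v_i=u_i.\tag{10}$$

*Step 1: $v\le w^0$ and $f(w^0)\le U$.* Let $v_i=u_i$, and put $v'=v+se_i$ with $s=(U-f(v))/\partial_if(v)$. Then $f(v')\ge U$ by (2). By (10), and because $(x^U,U)$ is not optimal,

$$a\cdot v'<a\cdot v+b\,(U-f(v))<a\cdot x^U.\tag{11}$$

If $x^U_i<u_i$, a short step from $x^U$ toward $v'$ stays in $B$. It stays in $K_U$ by quasiconcavity, and it lowers the cost. This is impossible, so $x^U_i=u_i$ and $v\le w^0$.

Also $f(x^U)=U$. Otherwise $x^U\ne\ell$, as $f(\ell)\le f(v)<U$, and a short step toward $\ell$ would lower the cost within $K_U$. Hence $f(w^0)\le U$.

*Step 2: peeling from any vertex $w\ge v$ with $f(w)\le U$ reaches $v$.* Let $w\ne v$, let $i$ be the index chosen at $w$, and put $\mu=\partial_if(w)/a_i$. It suffices to show that $v_i=\ell_i$.

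Suppose that $v_i=u_i$. Then $\mu>0$ by (10) and (M), and the choice of $i$ gives $\nabla f(w)\cdot(w-v)\ge\mu\,a\cdot(w-v)$. Lemma 2.1, applied to the pair $(w,v)$, gives

$$\mu a_i\,\big(f(w)-f(v)\big)\ \ge\ \partial_if(v)\,\nabla f(w)\cdot(w-v)\ \ge\ \mu\,\partial_if(v)\ a\cdot(w-v).$$

With (10), this yields $b\,(f(w)-f(v))>a\cdot(w-v)$. But $(w,f(w))\in H_f$, which contradicts the optimality of $v$. ∎

In particular, if $L<U$, the largest $b$ for which the lifted inequality $a\cdot(x-x^L)\ge b\,(y-L)$ is valid for $H_f$ is

$$b=\min\left\{\frac{a\cdot(x^U-x^L)}{U-L},\ \ \min_{m:\ L<f(w^m)<U}\frac{a\cdot(w^m-x^L)}{f(w^m)-L}\right\}.$$

For $f=x_1x_2$ and $a=\nabla f(x^L)$, with $x^L$ and $x^U$ interior to $B$, this equals $2(\sqrt{LU}-L)/(U-L)$. Up to the sign convention, it is the coefficient found in [5].

The points $x^L$ and $x^U$ may be irrational, and $w^0$ depends discontinuously on $x^U$. The next proof shows that approximations suffice.

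**Theorem 3.2** *Let $f$ be a quasiconcave multilinear polynomial with nonnegative integer coefficients, given by an evaluation oracle. For rational $a,b,\ell,u,L,U$ and $\varepsilon>0$, a point of $H_f$ that solves (9) to within $\varepsilon$ can be found in time polynomial in the encoding length of these data and of $f(1,\dots,1)$.*

*Proof.* Partial derivatives are differences of two values of $f$, and values at rational points have polynomial encoding length. Fix the variables with $a_i\le0$ at $u_i$, and then fix those on which $f$ does not depend at $\ell_i$. Now $\nabla f>0$ on the open orthant.

For $t\in\{L,U\}$, either $K_t=\{u\}$ or $K_t$ contains a cube with corner $u$ and side $2^{-\mathrm{poly}}$. The bounds on $x$ and the inequalities (1) supply cutting planes. So the ellipsoid method [13] finds $\tilde x^t\in K_t$ with $a\cdot\tilde x^t\le a\cdot x^t+\delta^2$, in time polynomial in the input size and $\log(1/\delta)$.

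Let $w$ be the vertex with $w_i=u_i$ exactly when $u_i-\tilde x^U_i\le\delta$. Peel from $w$. Return the best of $(\tilde x^L,L)$, $(\tilde x^U,U)$ and the points of $M_f$ given by the vertices visited. We show that a suitable $\delta=2^{-\mathrm{poly}}$ works.

If $(x^L,L)$ or $(x^U,U)$ is within $\varepsilon/2$ of optimal, then $\delta^2\le\varepsilon/2$ suffices. Otherwise take $v$ as in the preceding proof. By Step 2, we need only show that $v\le w$ and $f(w)\le U$.

Let $v_i=u_i$. Now (11) improves to $a\cdot v'<a\cdot x^U-\varepsilon/2$, and it implies $s\le R:=a\cdot(u-\ell)/\min_ma_m$. Suppose that $u_i-\tilde x^U_i>\delta$, and put $\theta=\delta/(\delta+R)$. Then $(1-\theta)\tilde x^U+\theta v'$ lies in $K_U$ and costs less than $a\cdot x^U+\delta^2-\theta\varepsilon/2$. This is impossible once $\delta(\delta+R)\le\varepsilon/2$. Hence $v\le w$.

Suppose that $f(w)>U$. Since $w$ is a vertex, $f(w)-U\ge2^{-\mathrm{poly}}$, with a bound independent of $\delta$. Also $w\ne\ell$. Lowering one coordinate of $w$ slightly shows that $a\cdot w\ge a\cdot x^U+\delta_0$, where $\delta_0=2^{-\mathrm{poly}}$ is independent of $\delta$. On the other hand, $a\cdot w\le a\cdot x^U+\delta^2+\delta\|a\|_1$. This is a contradiction once $\delta^2+\delta\|a\|_1<\delta_0$. ∎

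### 3.2 Products of a fixed factor

Without bounds on $y$, problem (9) with $b\ge0$ is a submodular minimization over the vertices of $B$. It is then polynomial for every multilinear $f$ with nonnegative coefficients [13]. With bounds, log-concavity separates the easy products from the hard ones. The monomial of [5] is the case $g(x)=x$ below.

**Theorem 3.3** *Fix a nonzero multilinear polynomial $g$ with nonnegative integer coefficients. Consider solving (9) to within $\varepsilon$ for $f=g(x^1)\cdots g(x^m)$, where $x^1,\dots,x^m$ are disjoint blocks of variables and all data, including $\varepsilon$, are rational and encoded in binary. If $g$ is log-concave on the open orthant, this takes polynomial time. Otherwise it is $\mathcal{NP}$-hard, even with no upper bound on $y$.*

*Proof.* If $g$ is log-concave then so is $f$, and Theorem 3.2 applies.

Otherwise, choose a rational $x^0>0$ at which the Hessian of $\log g$ is not negative semidefinite. Let $I$ index a minimal principal submatrix $Q$ that is not negative semidefinite, and write $Q(\xi)=\xi^\top Q\xi$. Let $\gamma\in\mathbb R^I$ be the corresponding part of $\nabla\log g(x^0)$. Then $\gamma\ne0$, since otherwise $g$ would not depend on these variables.

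*A box on which $Q$ has exactly two maximizers.* By minimality, $Q(\xi)\le0$ on every coordinate hyperplane, so $Q$ has exactly one positive eigenvalue. It is also nonsingular, since a kernel vector could be used to cancel a coordinate of a vector with $Q(\xi)>0$. Hence $\{Q>0\}=\Lambda\cup-\Lambda$ for an open convex cone $\Lambda$, and $\{Q\ge0\}$ is its closure. The cone $\Lambda$ meets no coordinate hyperplane, so it lies in an open orthant $O$.

Choose a rational $q\in O$ such that $d=Q^{-1}q$ has $\gamma\cdot d\ne0$. Since $q\cdot\xi>0$ on $\bar\Lambda\setminus\{0\}$, the form $Q$ is negative definite on $q^\perp$. The vector $d$ is $Q$-orthogonal to $q^\perp$, so $Q(d)=q\cdot d>0$. Thus $d\in\Lambda\subseteq O$, and $q_id_i>0$ for all $i\in I$.

Splitting $\xi$ along $d$ and $q^\perp$ gives $Q(\xi)\le(q\cdot\xi)^2/(q\cdot d)$. On the box $|\xi_i|\le|d_i|$, the right side is at most $|q\cdot\xi|$. With $\kappa=\min_i|q_i|$ and $\sigma\in\{\pm1\}$ the sign of $q\cdot\xi$, we obtain on this box

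$$Q(d)-Q(\xi)\ \ge\ q\cdot(d-\sigma\xi)\ \ge\ \kappa\,\|\xi-\sigma d\|_1.\tag{12}$$

*The reduction.* Take an instance of PARTITION, given by positive integers $s_1,\dots,s_m$ with sum $S$. Fix a rational constant $\eta>0$ with $\eta\,(1+4\|\gamma\|_\infty/\kappa)<|\gamma\cdot d|$. Put $\rho=1/(NS^3)$, where $N$ is a large integer constant.

In block $j$, the variables indexed by $I$ have cost vector $\gamma$ and range over $x^0_I+\rho s_j\xi^j$ with $|\xi^j_i|\le|d_i|$. Every other variable has cost zero and range $[x^0_i/2,\,x^0_i]$, so it can be taken equal to $x^0_i$. Let $b=0$. Up to a constant, the objective is $c=\rho\sum_js_j\,\gamma\cdot\xi^j$. Set

$$L=g(x^0)^m\Big(1+\frac{\rho^2}{2}\Big(Q(d)\sum_js_j^2-\eta\Big)\Big).$$

Expand each $\log g(x^j)$ to second order, and the logarithm of the last factor of $L$ to first order. The total error is $O(\rho^3S^3)=O(\rho^2/N)$. So for $N$ large,

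$$\log f(x)-\log L=c-\frac{\rho^2}2\,\Gamma+\theta\rho^2,\qquad \Gamma=\sum_js_j^2\big(Q(d)-Q(\xi^j)\big),$$

where $\theta=\theta(x)\in[0,\eta]$, and $\Gamma\ge0$ by (12).

If $\sum_j\sigma_js_j=0$ for some signs $\sigma_j$, then $\xi^j=\sigma_jd$ gives $f(x)\ge L$ and $c=0$. In particular, if $f(u)<L$ there is no partition.

Conversely, suppose that $f(x)\ge L$ and $c\le\eta\rho^2$. Then $\Gamma\le4\eta$ and $|c|\le\eta\rho^2$. With the signs $\sigma_j$ from (12),

$$|\gamma\cdot d|\ \Big|\sum_j\sigma_js_j\Big|\ \le\ \frac{|c|}\rho+\frac{\|\gamma\|_\infty\Gamma}{\kappa}\ <\ |\gamma\cdot d| .$$

So the integer $\sum_j\sigma_js_j$ is zero. All the data have polynomial encoding length, and solving (9) with $\varepsilon=\eta\rho^2$ decides the instance. ∎

## 4 Results for $M_f$ and $M_n$

We return to the graph of $f$. Let $P_f$ be the convex hull of $\{(x,y)\in B\times[L,U]: y\ge f(x)\}$. The following standard argument (compare [18]) shows that only finitely many inequalities must be added to those for $H_f$.

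**Proposition 4.1** *If $f$ is multilinear and quasiconcave, then $P_f$ is a polytope and $\mathrm{conv}(M_f)=\mathrm{conv}(H_f)\cap P_f$.*

*Proof.* For a continuous function $\phi$ on a convex set, the hull of $\{\phi=0\}$ is the intersection of the hulls of $\{\phi\le0\}$ and $\{\phi\ge0\}$. This result of Tawarmalani and Richard is stated in [18, Theorem 2], and it gives the identity.

Let $(x,y)$ be an extreme point of $P_f$. If $L<y<U$, then $y=f(x)$, and $x$ is a vertex because $f$ is affine in each variable.

Let $y\in\{L,U\}$, and suppose that $x$ is relatively interior to a face of dimension at least two. Within that face, $\{f>y\}$ is convex, is relatively open, and misses $x$. So $f\le y$ along a segment centered at $x$, contrary to extremality. Hence $x$ lies on an edge. Since $f$ is affine there, each edge contributes at most two extreme points at each of the two levels. ∎

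The product is stable, so all the preceding results apply to it.

**Corollary 4.2** *For every $n$, every box $B\subseteq\mathbb R^n_+$ and any bounds on the product $f=\prod_ix_i$,*

$$\mathrm{conv}(M_n)=P_f\cap\Big\{(x,y):\ \prod_ix_i\ge L,\ \ y\le E(x)\Big\},$$

*where $E$ is given by (7) if $p\le r$ and by (8) otherwise.*

For the product, the three groups of coefficients in (5) are

$$\frac{\alpha L}{\underline x_i}\quad(i\le j),\qquad \prod_{m<i}u_m\prod_{m>i}\ell_m\quad(j<i\le k),\qquad \frac{\beta U}{\bar x_i}\quad(i>k).$$

The maximum in (8) is a second-order cone program of size $O(n)$. Its constraints are $x=\xi+\eta$, $\xi\in\lambda B$, $\eta\in(1-\lambda)B$, and

$$\Big(\prod_i\xi_i\Big)^{1/n}\ge\lambda U^{1/n},\qquad \Big(\prod_i\eta_i\Big)^{1/n}\ge(1-\lambda)L^{1/n}.$$

**Example 4.3** Let $B=[1,3]^5$, $L=4$, $U=108$ and $x=(\tfrac{11}4,\tfrac{11}4,2,\tfrac54,\tfrac54)$. Then $p=\tfrac14$ and $r=\tfrac34$, with $\underline x=(2,2,1,1,1)$ and $\bar x=(3,3,3,2,2)$. The inequality given by (5) is

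$$y\le\tfrac52(x_1+x_2)+9x_3+\tfrac{81}2(x_4+x_5)-96 .$$

It gives $E(x)=37$, whereas the envelope that ignores the bounds gives $44$. Both bounds are needed for its validity, since it cuts off both $(\ell,f(\ell))$ and $(u,f(u))$.

When $B=[0,1]^n$ and $0\le L<U\le1$, the polytope $P_f$ is defined by the bounds and $y\ge\sum_ix_i-n+1$. Indeed, this inequality is valid. Each vertex of the resulting polytope has at most one fractional $x_i$, and there $\prod_ix_i=\max\{0,\sum_ix_i-n+1\}\le y$. After scaling, Corollary 4.2 therefore describes $\mathrm{conv}(M_n)$ completely whenever $\ell=0$. For general boxes, $P_f$ includes as a special case the convex envelope of the product, the subject of the hardness conjecture in [5], which we do not address.
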